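# A Pivoted Schur Method for Pole Assignment with Optimal Jordan Structure and Bounded Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined Schur method of Guo, Qian, Cai and Xu assigns repeated poles by orthogonal deflation. Its supporting theorems show that one more pole, or one more conjugate pair, can always be placed. For every real controllable system, in exact arithmetic, we determine exactly how many copies fit into one step. We then give a pivoting rule that reaches any assignable Jordan structure or a less defective one. The gain, and with it the departure from normality, obeys an explicit bound determined by the plant and the largest pole modulus. For every plant, the gain bound is asymptotically attained by a suitable structure as this modulus grows. With $m$ inputs and generic controllability indices, every pole of multiplicity $a$, real or not, receives $\min\{a,m\}$ eigenvectors. We also settle a question left open for the original method. For real poles and random tie-breaking, it attains these multiplicities on almost every plant, yet on some plants it gives one eigenvector where $m$ are possible.

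## I. Introduction

A state feedback $u=Fx$ turns the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},$$
into one governed by $A_c=A+BF$. The **state-feedback pole assignment problem** asks for a real $F$ such that the eigenvalues of $A_c$ form a given self-conjugate list $\mathfrak L$. *We assume throughout that $(A,B)$ is controllable and that $\operatorname{rank}B=m$.* The **robust pole assignment problem** asks in addition that these eigenvalues be insensitive to perturbations. For repeated poles the Jordan structure matters first, because a Jordan block of order $k$ can turn a perturbation of size $\varepsilon$ into an eigenvalue error of order $\varepsilon^{1/k}$.

Rosenbrock's theorem [15] describes the assignable Jordan structures; see [10] for a constructive proof. The eigenvector-based methods [9], [18] require a diagonalizable closed loop. The methods [14], [17] accept any assignable structure, which the user must supply, and optimize over nonorthogonal Jordan bases. A local parametrization of the feedbacks with a given structure was recently obtained in [2], and the conditioning of the multi-input problem is analyzed in [12]. When all poles are zero, Van Dooren [20] computes a minimum-norm deadbeat feedback by unitary transformations.

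Schur-type methods [5], [6] build a real Schur form of $A_c$ column by column, keeping the departure from normality small. Guo, Qian, Cai and Xu [7] adapted them to repeated poles in their method `Schur-multi`. New Schur vectors are drawn from the range of a matrix $S_1$. Theorems 1 and 2 of [7] show that $S_1\ne0$, and that its range supplies at least one conjugate pair. For the first pole, of multiplicity $a$, the geometric multiplicity guaranteed in [7] is $\min\{a,m\}$ in the real case and $\min\{a,\lfloor m/2\rfloor\}$ in the non-real case, where the experiments give $\min\{a,\lceil m/2\rceil\}$. For real poles assigned later, the value $\min\{a,m\}$ is observed in [7] and its proof is left open.

This paper strengthens these results as follows.

1. Theorem 1 gives the rank of $S_1$, a lower bound on all its nonzero singular values, and the exact number of conjugate pairs that fit into one step.
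2. Theorem 2 shows that a pivoting rule realizes every feasible list of block sizes, in any order, within one explicit gain bound. The bound does not involve the Jordan structure or the separation of the poles. Among bounds of this kind it is asymptotically sharp for every plant as the largest pole modulus grows. We know of no earlier quantitative form of Rosenbrock's theorem with these properties.
3. Theorem 3 shows that the structure need not be supplied. Taking the largest possible block at each step makes each pole optimal, given the structure at the earlier poles. For generic controllability indices all poles are optimal simultaneously, which removes the factor two lost in [7] for non-real poles.
4. Theorem 4 proves the observation of [7] for real poles, almost every plant and random tie-breaking. Example IV.2 shows that "almost" cannot be dropped.

Several ingredients are classical. Our frames are the output chains of the Luenberger–Brunovský form [11], [4]. Applying polynomials in $A$ to them, and coupling chains for non-real poles, are devices from multi-input Ackermann formulas [1], [19]. Shortening the longest chains is Ryser's rule for zero–one matrices [16]. The feasibility inequalities are Rosenbrock's, and the count $d_2$ in Theorem 1 is, before any deflation, a case of [13, Theorem 2]. Our contribution is to combine these into a real Schur step that preserves feasibility and does not increase a bound on the final gain, and to analyze the unpivoted method.

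Section II fixes the notation. Section III develops the method and proves the theorems. Section IV contains two exact examples, and Section V concludes.

## II. Preliminaries and Notations

We write $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ for range and null space, $\|\cdot\|$ for the 2-norm, and $x_+=\max\{x,0\}$. Real subspaces are complexified when necessary, and $^\top$ never conjugates.

Let $B=Q_1R$ with $[Q_1\ Q_2]$ orthogonal. The pair $(Q_2Q_2^\top A,Q_1)$ has the same closed-loop matrices as $(A,B)$. A feedback $F$ for it corresponds to $R^{-1}(F-Q_1^\top A)$ for the original pair. We therefore assume
$$B^\top B=I_m,\qquad B^\top A=0. \tag{1}$$
The departure from normality then satisfies
$$\Delta_F^2(A_c)=\|A\|_F^2+\|F\|_F^2-\sum_{\lambda\in\mathfrak L}|\lambda|^2, \tag{2}$$
so it suffices to bound the gain $\|F\|_F$. Put
$$\Lambda=\max_{\lambda\in\mathfrak L}|\lambda|,\qquad \omega=\Lambda+\|A\|,\qquad K_j=[B\ \ AB\ \cdots\ A^{j-1}B],\qquad r_j=\operatorname{rank}K_j .$$

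The Jordan structure of $A_c$ is recorded by
$$h_j(\lambda)=\dim\mathcal N\big((A_c-\lambda I)^j\big).$$
The differences $h_j-h_{j-1}$ are the *Weyr numbers*, and they do not increase with $j$. Raising the $h_j$ makes a pole less defective: it loses no eigenvector, and its largest Jordan block does not grow.

**Partial forms and steps.** A *partial form* is a real pair $(X,T)$ with $X\in\mathbb R^{n\times q}$, $T$ upper quasi-triangular, and
$$X^\top X=I_q,\qquad Q_2^\top(AX-XT)=0.$$
The *empty form* has $q=0$. Let $\mathcal W=\mathcal R(X)$. The feedback $F_X=B^\top(XT-AX)X^\top$ vanishes on $\mathcal W^\perp$ and satisfies $(A+BF_X)X=XT$. As in [7], let the columns of $\begin{bmatrix}S_1\\S_2\end{bmatrix}$, where $S_1$ has $n$ rows, be an orthonormal basis of the null space of
$$M=\begin{bmatrix}Q_2^\top(A-\lambda I)&-Q_2^\top X\\X^\top&0\end{bmatrix}.$$
Then
$$\mathcal Z(\lambda):=\mathcal R(S_1)=\{z:\ X^\top z=0,\ (A-\lambda I)z\in\mathcal W+\mathcal R(B)\}.$$
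For $z\in\mathcal Z(\lambda)$, let $Lz$ be the shortest $v$ with $(z,v)\in\mathcal N(M)$. With $\mathcal K=\mathcal N(Q_2^\top X)$, this defines a linear map $L:\mathcal Z(\lambda)\to\mathcal K^\perp$. The space $\mathcal N(M)$ is the orthogonal sum of the graph of $L$ and $\{0\}\times\mathcal K$.

A *step* $(\lambda,p)$ selects a $p$-dimensional subspace $\mathcal U\subseteq\mathcal Z(\lambda)$. It must be real if $\lambda$ is real, and satisfy $\mathcal U\cap\bar{\mathcal U}=0$ otherwise. The step extends the closed loop to $\mathcal W'=\mathcal W+\mathcal U+\bar{\mathcal U}$ by
$$A_cz=\lambda z+XLz,\qquad z\in\mathcal U,$$
and by conjugation. For real $\lambda$, it appends the diagonal block $\lambda I_p$ to $T$.

For $\lambda=\alpha+\mathrm i\beta$ with $\beta\ne0$, we use Takagi's factorization [8]: a complex symmetric matrix equals $V\Sigma V^\top$, with $V$ unitary and $\Sigma$ the diagonal matrix of its singular values. It gives an orthonormal basis $w_1,\dots,w_p$ of $\mathcal U$ with $w_k^\top w_l=0$ for $k\ne l$ and $w_l^\top w_l=\eta_l$, where $\eta_1\ge\dots\ge\eta_p\ge0$. The real and imaginary parts of the $w_l$ are mutually orthogonal, with squared norms $(1\pm\eta_l)/2$. Hence $\mathcal U\cap\bar{\mathcal U}=0$ is equivalent to $\eta_1<1$. Appending these $2p$ vectors, normalized, to $X$ produces the diagonal block
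$$\operatorname{diag}_{l=1}^{\,p}\begin{bmatrix}\alpha&\delta_l\beta\\-\beta/\delta_l&\alpha\end{bmatrix},\qquad \delta_l^2=\frac{1+\eta_l}{1-\eta_l}, \tag{3}$$
which has the shape used in [7].

**Frames.** Set
$$\mathcal V_0=\mathcal W,\qquad \mathcal V_j=\mathcal W+\mathcal R(K_j),\qquad \mathcal C_j=\mathcal V_j^\perp,\qquad d_j=\dim\mathcal V_j-q.$$
Since $A\mathcal W\subseteq\mathcal V_1$, we have $\mathcal V_{j+1}=\mathcal V_1+A\mathcal V_j$ and $A^\top\mathcal C_{j+1}\subseteq\mathcal C_j$. The map
$$\Phi_j:\mathcal C_{j-1}\to\mathbb R^m,\qquad \Phi_j(c)=(c^\top A^{j-1}B)^\top,$$
has kernel $\mathcal C_j$. For every $F$ and every $c\in\mathcal C_{j-1}$,
$$c^\top A_c^t=c^\top A^t\quad(t<j),\qquad c^\top A_c^j=c^\top A^j+\Phi_j(c)^\top F. \tag{4}$$

A *frame* of the partial form consists of

- an orthonormal basis $g_1,\dots,g_m$ of $\mathbb R^m$;
- integer lengths $k_i\ge0$ with sum $n-q$;
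- for each $k_i\ge1$, a real vector $c_i\in\mathcal C_{k_i-1}$ with $\Phi_{k_i}(c_i)=g_i$.

The frame is *minimal* if $c_i\perp\mathcal C_{k_i}$ whenever $k_i\ge1$.

**Lemma II.1.** *Every partial form has a minimal frame. For any frame and any $t\ge0$, the vectors $(A^\top)^jc_i$ with $0\le j<k_i-t$ form a basis of $\mathcal C_t$. Hence*
$$d_t=\sum_i\min\{k_i,t\}, \tag{5}$$
*and $Bg_i\in\mathcal W$ whenever $k_i=0$.*

*Proof.* The ranges $\mathcal G_j$ of the maps $\Phi_j$ decrease with $j$, because $\Phi_{j+1}(c)=\Phi_j(A^\top c)$. Their dimensions $d_j-d_{j-1}$ add up to $n-q$ by controllability. Choose an orthonormal basis $(g_i)$ that contains a basis of each $\mathcal G_j$. Let $k_i$ be the number of $j$ with $g_i\in\mathcal G_j$, and let $c_i$ be the shortest preimage of $g_i$ under $\Phi_{k_i}$. This is a minimal frame.

In any frame, the vectors $(A^\top)^{k_i-t}c_i$ with $k_i\ge t\ge1$ lie in $\mathcal C_{t-1}$, and $\Phi_t$ sends them to the $g_i$. They are thus independent modulo $\mathcal C_t$, so $\#\{i:k_i\ge t\}\le d_t-d_{t-1}$. Both sides sum over $t$ to $n-q$, so equality holds for every $t$. This proves the basis statement and (5). If $k_i=0$, the resulting basis of $\mathcal C_0$ annihilates $Bg_i$. ∎

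For the empty form, $d_j=r_j$ and the $k_i$ are the controllability indices. With a minimal frame of the empty form, define
$$\Gamma(s)=\sum_{i=1}^m s^{2k_i}\|c_i\|^2. \tag{6}$$
This polynomial depends only on $(A,B)$. Indeed, the $g_i$ with $k_i=j$ form an orthonormal basis of $\mathcal G_j\cap\mathcal G_{j+1}^\perp$, and the shortest preimage depends linearly on $g_i$. Moreover, $c_i\in\mathcal R(K_{k_i})$ and $\|c_i^\top K_{k_i}\|=1$. So $\|c_i\|$ is at most the reciprocal of the least nonzero singular value of $K_{k_i}$.

The following two rank estimates are standard. We prove them in the form needed later.

**Lemma II.2.**

1. *Let $\mathcal W$ be invariant under $A_c$, and let $f$ be a monic complex polynomial of degree $j$. Then $f(A_c)^\top$ is injective on $\mathcal C_j$, and the map induced by $f(A_c)$ on $\mathbb C^n/\mathcal W$ has nullity at most $d_j$.*
2. *Let $H$ be block upper triangular with diagonal blocks $\nu_iI_{p_i}$. For any set $J$ of block indices, $\prod_{i\in J}(H-\nu_iI)$ has nullity at least $\sum_{i\in J}p_i$.*

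*Proof.* (1) A nonzero $c\in\mathcal C_j$ lies in $\mathcal C_{t-1}\setminus\mathcal C_t$ for some $t>j$. By (4), $c^\top f(A_c)A^{t-j-1}B=\Phi_t(c)^\top\ne0$. The dual of the induced map is $f(A_c)^\top$ on $\mathcal C_0$, so its rank is at least $\dim\mathcal C_j=n-q-d_j$.

(2) Use induction on $|J|$. Let $H$ have order $N$, let $l=\max J$, and let $\mathcal E$, of dimension $e$, be the invariant subspace of the blocks before $l$. The range of $H-\nu_lI$ lies in the sum of $\mathcal E$ and a space of dimension at most $N-e-p_l$. On $\mathcal E$, the product of the other factors has rank at most $e-\sum_{i\in J\setminus\{l\}}p_i$. Add the two dimensions. ∎

## III. Pivoted Schur Method for Repeated Poles

Fix a partial form with $q<n$ and a frame for it. By Lemma II.1, the numbers $c_i^\top A^jz$, $0\le j<k_i$, are coordinates for $z\in\mathcal W^\perp$. Also, $z\in\mathcal Z(\lambda)$ exactly when $c_i^\top A^j(A-\lambda I)z=0$ for $0\le j<k_i-1$. Hence $\mathcal Z(\lambda)$ has the basis $\{z_i(\lambda):k_i\ge1\}$ defined by
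$$c_l^\top A^jz_i(\lambda)=\begin{cases}\lambda^j,&l=i,\\0,&l\ne i,\end{cases}\qquad 0\le j<k_l. \tag{7}$$

For $z\in\mathcal Z(\lambda)$, consider the solutions $(u,v)$ of $Az+Bu=\lambda z+Xv$. Multiplying by $c_i^\top A^{k_i-1}$ determines $g_i^\top u$ when $k_i\ge1$. The other components of $u$ are free, by Lemma II.1. By (1),
$$\|v\|^2+|\lambda|^2\|z\|^2=\|Az\|^2+\|u\|^2. \tag{8}$$
Therefore $v=Lz$ corresponds to
$$g_i^\top u=\begin{cases}-c_i^\top A^{k_i-1}(A-\lambda I)z,&k_i\ge1,\\0,&k_i=0.\end{cases} \tag{9}$$

We control the gain through the potential
$$\Psi=\sum_{k_i\ge1}\omega^{2k_i}\|c_i\|^2+\sum_{k_i=0}\|F_X^\top g_i\|^2. \tag{10}$$
It equals $\Gamma(\omega)$ for a minimal frame of the empty form, and $\|F_X\|_F^2$ when $q=n$. We now define *pivot steps*, which never increase it.

### A. Assigning a repeated real pole

Let $\lambda\in\mathbb R$ and $p\le d_1$. By (5), at least $p$ lengths are positive. Let $J$ index $p$ largest lengths, and take
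$$\mathcal U=\operatorname{span}\{z_i(\lambda):i\in J\}.$$
Equivalently, add to the equations $M\begin{bmatrix}z\\v\end{bmatrix}=0$ the conditions $c_l^\top z=0$ for all $l\notin J$ with $k_l\ge1$. For $i\in J$, update the frame by
$$k_i'=k_i-1,\qquad c_i'^\top=c_i^\top(A-\lambda I). \tag{11}$$

Exactly $(p-d_{j+1}+d_j)_+$ of the selected lengths are at most $j$. So the numbers $d_j'=\sum_i\min\{k_i',j\}$ are
$$d_j'=\min\{d_j,\ d_{j+1}-p\}. \tag{12}$$

### B. Assigning a repeated non-real pole

Let $\lambda=\alpha+\mathrm i\beta$ with $\beta\ne0$, and let $2p\le d_2$. We apply the selection rule twice. First choose $J$ as above and decrease those lengths by one. Then let $J'$ index $p$ largest of the resulting lengths, *breaking ties in favor of $J$*, and decrease those by one. Only positive lengths are selected, because $d_1\ge d_2/2\ge p$ and hence $\min\{d_1,d_2-p\}\ge p$. Using (12) twice gives
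$$d_j'=\min\{d_j,\ d_{j+1}-p,\ d_{j+2}-2p\}. \tag{13}$$

If $i\in J\setminus J'$ and $l\in J'\setminus J$, the first selection gives $k_i\ge k_l$ and the second gives $k_l>k_i-1$. Thus $k_i=k_l$. Match $J\setminus J'$ with $J'\setminus J$ in any way, and let $\mathcal U$ be spanned by the following $p$ vectors.

- **Case i: an index $i\in J\cap J'$.** Here $k_i\ge2$. Take $z_i(\lambda)$, and set
$$k_i'=k_i-2,\qquad c_i'^\top=c_i^\top(A-\lambda I)(A-\bar\lambda I). \tag{14}$$
- **Case ii: a matched couple $(i,l)$.** Take $z_i(\lambda)+\mathrm iz_l(\lambda)$. Decrease both lengths by one, and replace $C=[c_i\ c_l]^\top$ by
$$C'=CA-DC,\qquad D=\begin{bmatrix}\alpha&\beta\\-\beta&\alpha\end{bmatrix}. \tag{15}$$

In the coordinates (7), these $p$ vectors have disjoint supports. Each is independent of its conjugate, since two of its coordinates are $(1,\lambda)$ or $(1,\mathrm i)$. So $\mathcal U\cap\bar{\mathcal U}=0$. All updates are real.

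### C. Theoretical support

**Lemma III.1.** *After a pivot step, the updated data, with the same $g_i$, form a frame of the new partial form. Its numbers $d_j'$ are therefore given by (12) or (13). If $|\lambda|\le\Lambda$, then $\Psi'\le\Psi$.*

*Proof.* Let $X'$ be the new Schur basis, $F'=F_{X'}$ and $A_c=A+BF'$. Consider one updated index or couple, of length $k$. Let $C$ and $G$ have its $c_i^\top$ and $g_i^\top$ as rows. Write the update (11), (14) or (15) as $C'=\mathcal P_A(C)$. It is monic in $A$ of some degree $e\in\{1,2\}$, and the length drops by $e$. Since $\|D\|=|\lambda|$,
$$\|C'\|_F\le(\|A\|+|\lambda|)^e\|C\|_F. \tag{16}$$

We claim that $\mathcal P_{A_c}(C)$ annihilates $\mathcal W'$. It annihilates $\mathcal W$, because $C$ does and $\mathcal W$ is invariant. For a chosen basis vector $z$ of $\mathcal U$ we have $CA_c^tz=\lambda^tCz$. This gives $\mathcal P_{A_c}(C)z=0$ for (11) and (14). For (15) it gives $(\lambda I-D)Cz$, which vanishes because $Cz$ is $0$ or $(1,\mathrm i)^\top$. The matrix $\mathcal P_{A_c}(C)$ is real, so it also annihilates $\bar{\mathcal U}$.

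Suppose $k>e$. By (4), $\mathcal P_{A_c}(C)=C'$, so $C'X'=0$. Also $C'A^tB=0$ for $t<k-e-1$, and $C'A^{k-e-1}B=G$. These are the frame conditions. By (16), the contribution to $\Psi$ does not increase when $|\lambda|\le\Lambda$.

Suppose $k=e$. By (4), $\mathcal P_{A_c}(C)=C'+GF'$, so $GF'=-C'X'X'^\top$. The new contribution is $\|GF'\|_F^2\le\|C'\|_F^2$, and (16) applies again.

Finally, consider an index that is not updated. If $k_i\ge1$, then $c_i$ annihilates $\mathcal W'$ by (7). If $k_i=0$, then $g_i^\top F'=g_i^\top F_X$ by (9). In both cases its contribution is unchanged. The new lengths sum to $n-\dim\mathcal W'$, as required. ∎

**Theorem 1.** *Consider any partial form with $q<n$, any frame for it, and any $\lambda\in\mathbb C$.*

1. *$\dim\mathcal N(M)=m$ and $\operatorname{rank}S_1=d_1$.*
2. *If $|\lambda|\le\Lambda$, every nonzero singular value of $S_1$ is at least $(1+\|A\|^2+\Psi)^{-1/2}$.*
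3. *A step $(\lambda,p)$ exists if and only if $p\le d_1$ for real $\lambda$, and if and only if $2p\le d_2$ for non-real $\lambda$.*

*Proof.* (1) By (5) and (7), $\dim\mathcal Z(\lambda)=d_1$. Also $\dim\mathcal K=\dim(\mathcal W\cap\mathcal R(B))=m-d_1$.

(2) The orthogonal decomposition of $\mathcal N(M)$ shows that the nonzero singular values of $S_1$ are $(1+\theta)^{-1/2}$, where $\theta$ runs over the eigenvalues of $L^*L$. For a unit vector $z$, (9) gives $\|u\|^2\le\Psi$. Then (8) gives $\|Lz\|^2\le\|A\|^2+\Psi$.

(3) The pivot steps prove sufficiency. For real $\lambda$, necessity follows from part (1). For non-real $\lambda$, the space $\mathcal U\oplus\bar{\mathcal U}$ lies in $\mathcal Z(\lambda)+\mathcal Z(\bar\lambda)$. By (7), the latter has dimension $\sum_i\min\{k_i,2\}=d_2$. ∎

By (5), $d_1\ge1$ whenever a pole remains, and $d_2\ge2$ whenever a conjugate pair remains. So Theorem 1 contains the guarantees of [7, Theorems 1 and 2].

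We next consider a whole list of steps $(\mu_1,p_1),\dots,(\mu_s,p_s)$, in which a pole may occur several times. Its *size sequence* contains $p_t$ once if $\mu_t$ is real and twice otherwise. Let $P_j$ be the sum of the $j$ largest entries of this sequence, padded with zeros. The list is *admissible* for a partial form if the entries sum to $n-q$ and $P_j\le d_j$ for all $j$.

**Theorem 2.** *Assume the normalization (1).*

1. *A partial form can be completed by a given list of steps with $|\mu_t|\le\Lambda$ if and only if the list is admissible. In that case pivot steps complete it in the given order, and $\|F\|_F^2\le\Psi$. Starting from a minimal frame of the empty form, they give*
$$\|F\|_F^2\le\Gamma(\Lambda+\|A\|),\qquad \Delta_F^2(A_c)\le\|A\|_F^2+\Gamma(\Lambda+\|A\|). \tag{17}$$
2. *Let $\tilde A=A+B\tilde F$ be any real closed loop with poles $\mathfrak L$ and nullities $\tilde h_j$. Its Weyr numbers, taken for the real poles and one member of each conjugate pair, form an admissible list for the empty form. The resulting $F$ satisfies (17), and $h_j(\lambda)\ge\tilde h_j(\lambda)$ for all $j$ and $\lambda$. Arbitrarily near $F$ there are real feedbacks whose closed loop is similar to $\tilde A$.*
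3. *Let $\mathfrak L$ consist of one real pole $\lambda$ with $|\lambda|=\Lambda>\|A\|$. The structure $h_j(\lambda)=r_j$, $j\ge1$, is assignable, and every feedback that assigns it satisfies*
$$\|F\|_F^2\ge\Gamma(\Lambda-\|A\|). \tag{18}$$

For each fixed plant, the ratio of the gain bounds in (17) and (18) tends to $1$ as $\Lambda\to\infty$.

*Proof.* (1) After any completion, the map induced on $\mathbb C^n/\mathcal W$ is block triangular with scalar diagonal blocks, whose orders form the size sequence. Applying both parts of Lemma II.2 to the $j$ largest blocks gives $P_j\le d_j$.

Conversely, let the list be admissible and let its first step have size $p$. Then $p\le P_1\le d_1$ in the real case and $2p\le P_2\le d_2$ in the non-real case, so the pivot step exists. Deleting one entry $p$ from the size sequence leaves sums $P_j'$ with
$$P_j'\le\min\{P_j,\ P_{j+1}-p\}\le\min\{d_j,\ d_{j+1}-p\}.$$
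Use this once with (12), or twice with (13). The rest of the list is then admissible for the new form. Induction and Lemma III.1 give a completion with $\|F\|_F^2\le\Psi$. The second bound in (17) follows from (2).

(2) The $j$ largest Weyr numbers can be chosen as initial segments, of lengths $j_\lambda$, of the Weyr sequences of the distinct poles. Their sum is the nullity of $\prod_\lambda(\tilde A-\lambda I)^{j_\lambda}$, which is at most $r_j$ by Lemma II.2(1). So the list is admissible. Carry it out, taking the Weyr numbers of each pole in their natural order. Lemma II.2(2) gives $h_j\ge\tilde h_j$.

On its generalized eigenspace for $\lambda$, the matrix $A_c$ is block triangular with diagonal blocks $\lambda I$, whose orders are the Weyr numbers of $\tilde A$. An arbitrarily small change gives the first superdiagonal blocks full column rank, and the Weyr numbers then equal those orders. Make these changes real for real poles, and conjugate for conjugate poles. This shows that real matrices similar to $\tilde A$ come arbitrarily close to $A_c$.

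It remains to show that $(Y,F)\mapsto Y(A+BF)Y^{-1}$ is open at $(I,F)$. Its derivative is $(E,G)\mapsto EA_c-A_cE+BG$. If $\operatorname{tr}(Z\,\cdot)$ annihilates the range of this derivative, then $ZA_c=A_cZ$ and $ZB=0$. Hence $ZA_c^jB=0$ for all $j$, and $Z=0$ by controllability. The derivative is thus onto, which proves openness.

(3) The list of sizes $r_j-r_{j-1}$ is admissible, and by Lemma II.2 it yields $h_j(\lambda)=r_j$. Now let $F$ be any feedback with this structure. Take a minimal frame of the empty form, fix $i$, and put $j=k_i$.

The transpose of $(A_c-\lambda I)^j$ has rank $n-r_j=\dim\mathcal C_j$ and is injective on $\mathcal C_j$. It therefore maps $\mathcal C_j$ onto its whole range. So some $c\in\mathcal C_j$ satisfies $(c_i-c)^\top(A_c-\lambda I)^j=0$. By (4),
$$g_i^\top F=-(c_i-c)^\top(A-\lambda I)^j.$$
Since $c_i\perp c$, we get $\|F^\top g_i\|\ge(\Lambda-\|A\|)^{k_i}\|c_i\|$. Squaring and summing over $i$ gives (18). ∎

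If no structure is prescribed, we use the *automatic rule*. Order the distinct poles arbitrarily as $\lambda_1,\lambda_2,\dots$, listing one member of each conjugate pair, and let $a_i$ be their multiplicities. While $a>0$ copies of the current pole remain, take a pivot step with
$$p=\min\{a,d_1\}\ \ \text{(real pole)},\qquad p=\min\{a,\lfloor d_2/2\rfloor\}\ \ \text{(non-real pole)}. \tag{19}$$

**Theorem 3.** *Started from a minimal frame of the empty form, the automatic rule terminates with a real feedback satisfying (17). Fix $i$, let $P_t$ refer to the steps for $\lambda_1,\dots,\lambda_{i-1}$, and put $b_j=\min_{t\ge0}(r_{j+t}-P_t)$.*

1. *For all $j\ge1$,*
$$h_j(\lambda_i)=\begin{cases}\min\{a_i,b_j\},&\lambda_i\text{ real},\\ \min\{a_i,\lfloor b_{2j}/2\rfloor\},&\lambda_i\text{ non-real}.\end{cases}$$
2. *If a real closed loop with poles $\mathfrak L$ has $\tilde h_j(\lambda_l)\ge h_j(\lambda_l)$ for all $j$ and all $l<i$, then $\tilde h_j(\lambda_i)\le h_j(\lambda_i)$ for all $j$.*
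3. *In the generic case, where $r_j=\min\{jm,n\}$ for all $j$, every pole has $h_j(\lambda_i)=\min\{a_i,jm\}$. It thus has $\min\{a_i,m\}$ eigenvectors, and its largest Jordan block has order $\lceil a_i/m\rceil$. No feedback gives a larger $h_j$ at any pole.*

*Proof.* The sizes (19) are positive by (5), so the rule terminates. Lemma III.1 gives (17). Iterating (12), once for each entry of the size sequence, shows that $d_j=b_j$ when $\lambda_i$ is reached.

By (5), the differences $d_{j+1}-d_j$ do not increase. A real step with $p=d_1$ therefore gives $d_j'=d_{j+1}-p$. A non-real step with $p=\lfloor d_2/2\rfloor\ge d_2-d_1$ gives $d_j'=d_{j+2}-2p$ for $j\ge1$. By induction on $j$, the first $j$ sizes used for $\lambda_i$ add up to the value displayed in part (1). By Lemma II.2(2), $h_j(\lambda_i)$ is at least that value.

Let $\tilde A$ be as in part (2). Take the $t$ largest scalar blocks of the earlier poles, and let $f(s)$ be the product of their factors $s-\nu$. Values of $t$ beyond the number of these blocks do not affect $b_j$. By Lemma II.2(2), $f(A_c)$ has nullity at least $P_t$. By hypothesis, so does $f(\tilde A)$. Apply Lemma II.2(1), with $\mathcal W=0$, to $f(s)(s-\lambda_i)^j$ or to $f(s)(s-\lambda_i)^j(s-\bar\lambda_i)^j$. This gives, respectively,
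$$P_t+\tilde h_j(\lambda_i)\le r_{t+j},\qquad P_t+2\tilde h_j(\lambda_i)\le r_{t+2j}.$$
Hence $\tilde h_j(\lambda_i)$ is at most the value in part (1). This proves part (2), and the choice $\tilde A=A_c$ proves part (1).

In the generic case, (12), (13) and $p\le m$ show that $d_j=\min\{jm,n-q\}$ at every stage. The formula in part (3) follows, and $h_j\le r_j\le jm$ holds for every feedback. ∎

We now turn to the question left open in [7]. For real poles, `Schur-multi` uses the sizes (19). It chooses $\mathcal U$ *greedily*, as the span of eigenvectors of $L^\top L$ for its $p$ smallest eigenvalues. Ties occur in the first steps, because $L$ has nullity at least $m-q$.

**Theorem 4.** *Fix $B$ and an ordered list of distinct real poles with multiplicities $a_i$ summing to $n$. Suppose that `Schur-multi` chooses uniformly at random among tied subspaces. Then, for almost every $A\in\mathbb R^{n\times n}$, with probability one, $\operatorname{rank}S_1=\min\{m,n-q\}$ at every step and $h_j(\lambda_i)=\min\{a_i,jm\}$ for all $i$ and $j$.*

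*Proof.* The objects $M,\mathcal V_j,\mathcal Z,L$ depend on $A$ only through $Q_2^\top A$, so we do not impose $B^\top A=0$ here. Call a partial form *balanced* if $d_j=\min\{jm,n-q\}$ for all $j$. These are the largest possible values, and the empty form is balanced outside a proper algebraic set of matrices $A$. If all forms of a run are balanced, each pole receives blocks of order $m$, followed by a remainder. Lemma II.2 then gives the theorem.

For a balanced form, call $\mathcal U$ *good* if the next form is balanced. This is a maximal-rank condition on the spaces $\mathcal V_j+\mathcal U$, and by (12) the pivot step satisfies it. So the good subspaces are dense among the $p$-dimensional subspaces of $\mathcal Z(\lambda)$. We must show that the greedy subspace is almost surely good.

*Step 1: reduction to density.* The map $L$ sends a space of dimension $d_1$ into $\mathcal K^\perp$, which has dimension $d_1+q-m$. Call a form *simple* if, for the next pole, $L^\top L$ has the least possible nullity $(m-q)_+$ and its positive eigenvalues are distinct.

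Let $\Omega_t$ be the set of greedy histories $(A,\mathcal U_1,\dots,\mathcal U_t)$ in which all $t+1$ forms are balanced and the first $t$ are simple. The numbers $q$ and $p$ are the same throughout $\Omega_t$. Let $\Omega_t'\subseteq\Omega_t$ be the open subset on which the last form is also simple. Let $\Omega_t''$ consist of the points of $\Omega_t'$ together with a greedy next subspace.

The set $\Omega_0$ is open. If $\Omega_t$ is a manifold, then $\mathcal Z$ and $L^\top L$ vary smoothly on it, because $d_1$ is constant. Hence $\Omega_t''\to\Omega_t'$ is a smooth bundle. Its fiber is the Grassmannian of $p$-planes in $\mathcal N(L)$ if $p\le m-q$, and a point otherwise. Finally, $\Omega_{t+1}$ is open in $\Omega_t''$. By induction, all these sets are semialgebraic manifolds.

Give $A$ a positive probability density. Uniform tie-breaking carries an absolutely continuous law on $\Omega_t'$ to one on $\Omega_t''$. A semialgebraic subset with empty interior in a semialgebraic manifold has lower dimension [3], and so has measure zero. It therefore suffices to show that $\Omega_t'$ is dense in $\Omega_t$, and that $\Omega_{t+1}$ is dense in $\Omega_t''$.

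*Step 2: perturbations that preserve the history.* Fix a point of $\Omega_t$ with last form $(X,T)$. Take the columns added at each step to be eigenvectors of that step's $L^\top L$. By simplicity, exactly $(q-m)_+$ columns have a positive eigenvalue.

Let $x$ be such a column, with eigenvalue $\theta$ and pole $\mu$. Mark the data of the form to which it was added by hats, and put $v=\hat Lx$. The functional $(x',v')\mapsto v^\top v'-\theta x^\top x'$ vanishes on the graph of $\hat L$ and on $\{0\}\times\hat{\mathcal K}$, hence on $\mathcal N(\hat M)$. So there is a multiplier $y\perp\mathcal R(B)$ such that
$$v^\top v'-\theta x^\top x'=y^\top\big((A-\mu I)x'-\hat Xv'\big)\quad\text{whenever }\hat X^\top x'=0. \tag{20}$$

Let $\mathcal D$ be the space of all $w\in\mathcal K^\perp$ with $y^\top Xw=0$ for each of these $(q-m)_+$ multipliers. Then
$$\mathcal D=\mathcal K^\perp\quad\text{if }q<m,\qquad \dim\mathcal D\ge d_1\quad\text{if }q\ge m. \tag{21}$$
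Replace $A$ by $A+XE$, where $EX=0$ and $\mathcal R(E)\subseteq\mathcal D$. This changes neither $AX$ nor any $y^\top A$. Hence every column $x$ keeps its image $\hat Lx$, and (20) remains true. Restricting (20) to the new graph of $\hat L$ shows that $x$ is still an eigenvector with eigenvalue $\theta$. Columns with eigenvalue zero stay in the kernel.

At each earlier step, the selected eigenvalues were either all zero or strictly below the unselected ones. By continuity, they remain the smallest for small $E$. Being balanced and being simple are open conditions. The perturbed history therefore lies in $\Omega_t$.

*Step 3: moving the next choice.* Since $\mathcal R(XE)\subseteq\mathcal W$, the last form keeps its spaces $\mathcal V_j$ and $\mathcal Z(\lambda)$, and hence its good subspaces. Its map $L$ becomes $L+E|_{\mathcal Z(\lambda)}$. The added term is an arbitrary small map into $\mathcal D$.

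If $q<m$, (21) shows that every nearby map into $\mathcal K^\perp$ is obtained. We can thus make the form simple. We can also replace $L$ by $LO^\top$, for any orthogonal map $O$ of $\mathcal Z(\lambda)$ near the identity.

If $q\ge m$, split $L=L_1+L_2$ into its components in $\mathcal D$ and $\mathcal D^\perp$, so that $L^\top L=L_1^\top L_1+L_2^\top L_2$. By (21), an arbitrarily small change makes $L_1$ injective. At an injective map, $L_1\mapsto L_1^\top L_1$ is a submersion into the symmetric operators. Further small changes therefore give $L^\top L$ any nearby symmetric value. Again we can make the form simple, or replace $L^\top L$ by $OL^\top LO^\top$.

In both cases $\Omega_t'$ is dense in $\Omega_t$. The rotation turns a greedy subspace $\mathcal U$ into the greedy subspace $O\mathcal U$, which is good for suitable $O$ arbitrarily near the identity. So $\Omega_{t+1}$ is dense in $\Omega_t''$. ∎

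### D. Algorithm

Pivot steps provide the guarantees, but they do not minimize the cost of the current block. They can be combined with cheaper trial steps. For a real pole, the greedy subspace is a natural trial. For a non-real pole, the following result supplies one. With $q=0$, it solves problem (23) of [7], for which that paper substitutes a pair-by-pair procedure.

**Proposition III.2.** *Let $\lambda=\alpha+\mathrm i\beta$ with $\beta\ne0$, and let $2p\le d_2$. Let the columns of $Z$ be an orthonormal basis of $\mathcal Z(\lambda)$, and let $\tau_1\ge\dots\ge\tau_{d_1}$ be the singular values of $Z^\top Z$. Over all steps $(\lambda,p)$, the least contribution of the block (3) to $\Delta_F^2$ is*
$$\min\sum_{l=1}^p\beta^2\Big(\delta_l-\frac1{\delta_l}\Big)^2=4\beta^2\sum_{2(d_1-p)<l\le d_1}\frac{\tau_l^2}{1-\tau_l^2}.$$

*Proof.* By (3), the contribution is $4\beta^2\sum_l\eta_l^2/(1-\eta_l^2)$. The $\eta_l$ are the singular values of a $p\times p$ principal submatrix of $V^\top Z^\top ZV$ for some unitary $V$. After one row or column of a matrix is deleted, the $l$-th singular value is at least the former $(l+1)$-th [8]. Hence $\eta_l\ge\tau_{l+2(d_1-p)}$, where $\tau_l=0$ for $l>d_1$. This proves the lower bound. A step exists by Theorem 1, so it also shows that the $\tau_l$ in the sum are less than $1$.

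For equality, choose a Takagi basis $w_1,\dots,w_{d_1}$ of $\mathcal Z(\lambda)$. For $l\le\min\{p,d_1-p\}$, take
$$\sqrt{\tau_{2l}}\,w_{2l-1}+\mathrm i\sqrt{\tau_{2l-1}}\,w_{2l},$$
or $w_{2l-1}$ if both coefficients vanish. As in the two-vector construction of [6], each such vector $w$ satisfies $w^\top w=0$. Add all $w_l$ with $l>2(d_1-p)$. After normalization, these $p$ vectors form a Takagi basis of a subspace that attains the bound. ∎

**Algorithm 1 (pivoted Schur method).**

*Input:* $(A,B)$ normalized as in (1), the poles $\mathfrak L$, and optionally an admissible list of steps.
*Output:* a real feedback $F$.

1. Start with the empty form. Compute a minimal frame and $\Gamma(\omega)$.
2. While $q<n$:
   - Take $(\lambda,p)$ from the list, or from (19) if there is no list.
   - Optionally form a trial step $(\lambda,p)$ and a minimal frame for the result. Accept them if the new numbers $d_j'$ equal (12) or (13) and the new potential is at most $\Gamma(\omega)$.
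   - If no trial is accepted, take the pivot step and update the frame by (11), (14) or (15).
3. Return $F=B^\top(XT-AX)X^\top$.

Every iteration preserves $\Psi\le\Gamma(\omega)$ and the recursions (12), (13). The proofs of Theorems 2 and 3 use no other property of the steps, so both theorems hold for Algorithm 1 with any trials. By Theorem 1, the nonzero singular values of $S_1$ are at least $(1+\|A\|^2+\Gamma(\omega))^{-1/2}$ throughout the run.

## IV. Examples

**Example IV.1 (odd chains and non-real poles).** Let the controllability indices be $(3,3)$, and assign a non-real pole $\lambda=\alpha+\mathrm i\beta$ and its conjugate three times each. The automatic rule takes the step $(\lambda,2)$, using Case i twice, and then the step $(\lambda,1)$, using Case ii. With $C=[c_1\ c_2]^\top$ and $G=[g_1\ g_2]^\top$, the proof of Lemma III.1 gives
$$F=-G^\top(CA-DC)(A^2-2\alpha A+|\lambda|^2I).$$
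Each pole has Jordan blocks of orders $2$ and $1$, and hence $m=2$ eigenvectors. The guarantee in [7] for this case is one eigenvector.

**Example IV.2 (failure of the greedy choice).** Let $m\ge2$, and let $e_{i,j}$, with $1\le i\le m$ and $1\le j\le m+1$, be an orthonormal basis of the state space. Put $B=[e_{1,1}\ \cdots\ e_{m,1}]$ and
$$Ae_{i,j}=e_{i,j+1}\quad(j\le m),\qquad Ae_{i,m+1}=0,$$
except that $Ae_{1,m}=\kappa e_{1,m+1}$ with $\kappa>0$ large. Then $r_j=\min\{jm,n\}$. With $N=m(m-1)$, assign in ascending order the pole $0$ with multiplicity $m$, the simple poles $1,\dots,N$, and the pole $N+1$ with multiplicity $m$. By Theorem 3, the pivoted method returns a diagonalizable closed loop.

Now run `Schur-multi`. The first step is forced and selects the span of the $e_{i,m+1}$. As long as chain 1 is not used again, $\mathcal Z(\lambda)$ and $L$ split orthogonally between chain 1 and the other chains. The unit vector available in chain 1 is proportional to $\sum_{j\le m}\lambda^{m-j}e_{1,j}$, and its cost is
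$$\|Lz\|^2=\kappa^2\Big/\sum_{j=0}^{m-1}\lambda^{2j}.$$

In the other chains, the greedy costs have a bound independent of $\kappa$ and of the ties. Indeed, by Theorem 1, $M$ has full row rank and $S_1\ne0$. So the least cost $\|S_1\|^{-2}-1$ is a continuous function of the plant and the partial form. Partial forms with bounded $T$ lie in a compact set, and induction on the steps gives the bound.

For large $\kappa$, the $N$ simple poles therefore exhaust the other chains, leaving $d_1=1$. By Lemma II.2(1), the pole $N+1$ receives **one Jordan block of order $m$**, however ties are broken.

Nearby plants are affected as well. Take plants that tend to this one, with runs that satisfy the conclusion of Theorem 4. Their Schur forms end with the block $(N+1)I_m$. If their departures from normality had a bounded subsequence, a further subsequence of the Schur forms would converge. By continuity of the least cost, the first $m+N$ columns of the limit would form a greedy run for the plant above. This run would be followed by the block $(N+1)I_m$, which contradicts $d_1=1$.

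Hence $\Delta_F\to\infty$ for `Schur-multi` along this sequence. The bound (17) stays bounded, because the ranks $r_j$ are locally constant and $\Gamma$ is therefore continuous near this plant.

## V. Conclusion

The nonvanishing theorems behind the refined Schur method can be replaced by exact counts and quantitative bounds. Pivoting on the longest chains preserves the feasibility of the remaining blocks and keeps the gain below $\Gamma(\Lambda+\|A\|)^{1/2}$, for real and non-real poles alike. The original greedy rule, for real poles and random ties, gives the optimal Jordan structure on almost every plant. However, its departure from normality is not locally bounded, even among plants with generic controllability indices.

All results assume exact arithmetic and exact rank decisions. We have not analyzed rounding errors or run floating-point experiments, and we do not claim that Algorithm 1 minimizes $\Delta_F$ globally.

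## References

[1] J. Ackermann, "On the synthesis of linear control systems with specified characteristics," *Automatica*, 13 (1977), 89–94.

[2] I. Baragaña, F. Puerta and I. Zaballa, "A local parametrization of the state-feedback matrices in the pole assignment problem," arXiv:2511.20029, 2025.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, 6 (1970), 173–188.

[5] E.K.W. Chu, "Pole assignment via the Schur form," *Systems & Control Letters*, 56 (2007), 303–314.

[6] Z.C. Guo, Y.F. Cai, J. Qian and S.F. Xu, "A modified Schur method for robust pole assignment in state feedback control," *Automatica*, 52 (2015), 334–339.

[7] Z.C. Guo, J. Qian, Y.F. Cai and S.F. Xu, "Refined Schur method for robust pole assignment with repeated poles," arXiv:1602.08588, 2016.

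[8] R.A. Horn and C.R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[9] J. Kautsky, N.K. Nichols and P. Van Dooren, "Robust pole assignment in linear state feedback," *International Journal of Control*, 41 (1985), 1129–1155.

[10] V. Kučera, "Assigning the invariant factors by feedback," *Kybernetika*, 17 (1981), 118–127.

[11] D.G. Luenberger, "Canonical forms for linear multivariable systems," *IEEE Transactions on Automatic Control*, 12 (1967), 290–293.

[12] V. Mehrmann and H. Xu, "An analysis of the pole placement problem II. The multi-input case," *Electronic Transactions on Numerical Analysis*, 5 (1997), 77–97.

[13] F. Padula, A. Ferrante and L. Ntogramatzidis, "New geometric results in eigenstructure assignment," arXiv:1910.10867, 2019.

[14] M.A. Rami, S.E. Faiz, A. Benzaouia and F. Tadeo, "Robust exact pole placement via an LMI-based algorithm," *IEEE Transactions on Automatic Control*, 54 (2009), 394–398.

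[15] H.H. Rosenbrock, *State-Space and Multivariable Theory*, Wiley, New York, 1970.

[16] H.J. Ryser, "Combinatorial properties of matrices of zeros and ones," *Canadian Journal of Mathematics*, 9 (1957), 371–377.

[17] R. Schmid, L. Ntogramatzidis, T. Nguyen and A. Pandey, "A unified method for optimal arbitrary pole placement," *Automatica*, 50 (2014), 2150–2154.

[18] A.L. Tits and Y. Yang, "Globally convergent algorithms for robust pole assignment by state feedback," *IEEE Transactions on Automatic Control*, 41 (1996), 1432–1452.

[19] M. Valášek and N. Olgac, "Efficient eigenvalue assignments for general linear MIMO systems," *Automatica*, 31 (1995), 1605–1617.

[20] P. Van Dooren, "Deadbeat control: a special inverse eigenvalue problem," *BIT*, 24 (1984), 681–699.
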